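# A short proof of the links between correlation lengths and inactive variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian process regression, an input with a large correlation length is commonly treated as inactive. Ben Salem, Bachoc, Roustant, Gamboa and Tomaso justified this practice by four limit results: two for the sensitivity indices of the predictor, one for the likelihood and one for the leave-one-out error. We give a simpler proof of all four. The first two rest on a common application of dominated convergence. The last two follow from one matrix inequality, applied to two different vectors. No reproducing kernel Hilbert space is needed, and the hypothesis on this space in the original statements turns out to be unnecessary. In particular, all four results hold for the squared exponential covariance.

**Key words.** Variable selection, Kriging, Maximum likelihood, Cross-validation, Flat limit

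**AMS subject classifications.** 60G15, 62M30, 42A82

## 1. Introduction.

An expensive black-box function often has many inputs, of which only a few matter. When it is modeled by a Gaussian process with one correlation length per input, a natural rule is to discard the inputs whose estimated lengths are large. The *Split-and-Doubt* algorithm of Ben Salem et al. [2] is built on this rule.

The main theoretical result of [2] supports the rule in four parts, Propositions 4.1–4.4 there. The normalized sensitivity index of an input tends to 0 when its correlation length tends to infinity, and to 1 when this length tends to zero. If the data indicate that the input is inactive, then sending its length to infinity drives the likelihood to infinity and the leave-one-out error to zero.

The first two parts are proved in [2] by separate uniform estimates. For a small length $\theta_i$, these take place in a shrinking layer of width $\sqrt{\theta_i}$. The last two parts use minimal norm interpolation in a reproducing kernel Hilbert space (RKHS), a covering of the limiting design by balls, and two lemmas on smooth bump functions. They require the RKHS to contain all smooth functions with compact support.

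Karvonen and Oates [7, Theorems 2.3 and 5.3] obtained related results on infinite length estimates, for constant data and for product designs. These concern kernels of Sobolev type and also rely on RKHS methods. Pramanick and Karvonen [8] study the squared exponential kernel in another regime, where the number of observations grows.

In this paper, we prove the four parts with two simplifications.

- For the sensitivity indices, we define the predictor at lengths $0$ and $\infty$ and pass to the limit pointwise. At length $0$, the indices of all the *other* inputs vanish. A positive lower bound for the remaining index is then enough, and a fixed box provides it. The shrinking layer and the uniform estimates disappear.
- For the likelihood and the leave-one-out error, we show that the data $y$ and the covariance matrix $K_\theta$ satisfy
$$(a^\top y)^2\le C\,a^\top K_\theta\,a\qquad\text{for all }a\in\mathbb R^n,\tag{1.1}$$
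with $C$ independent of the large length. Each result follows by choosing $a$. The Schur product theorem reduces (1.1) to constant data in dimension one, where it holds because a nonzero polynomial has finitely many roots.

Several ingredients are borrowed. From [2] we keep the two limiting covariance matrices, the bound of an increment by the energy of a derivative, and the separate treatment of the determinant and the quadratic form in the likelihood. Bounding a prediction error through the kriging variance is the classical power function argument [10, Chapter 11]. The appearance of polynomials at large lengths is well known from the flat limit literature [1, 5], and polynomials are used in [4] to study the estimation of a constant mean. Passing to the limit in exponential sums through their differential equation is a standard device [3, Chapter VI].

Section 2 fixes the notation and Section 3 states the results. All proofs are in Section 4, and Section 5 concludes.

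## 2. Notations and background.

### 2.1. Gaussian process regression.

Let $k:\mathbb R\to\mathbb R$ be a stationary covariance function with $k(0)=1$, so that $|k|\le1$. For $\theta\in(0,\infty)^D$, set
$$k_\theta(h)=\prod_{p=1}^D k(h_p/\theta_p),\qquad h\in\mathbb R^D.$$
As in [2], the following is in force throughout.

**Assumption 1.** *For every $\theta$, the covariance matrix of $k_\theta$ at any finite family of distinct points is invertible.*

We observe $y=(y_1,\dots,y_n)^\top$ at distinct points $x^{(1)},\dots,x^{(n)}$ of a bounded measurable set $\Omega\subset\mathbb R^D$. Let $K_\theta=(k_\theta(x^{(r)}-x^{(s)}))_{r,s}$. The predictor and the likelihood are
$$m_\theta(x)=\sum_{j=1}^n (K_\theta^{-1}y)_j\,k_\theta(x-x^{(j)}),\qquad
l(\theta)=\frac{\exp\big(-\tfrac12\,y^\top K_\theta^{-1}y\big)}{(2\pi)^{n/2}\sqrt{\det K_\theta}}.$$
The factor $\tfrac12$ is omitted in [2]. Our proof applies to both conventions.

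A subscript $-r$ means that index $r$ is deleted. The leave-one-out error is
$$CV(\theta)=\sum_{r=1}^n(y_r-\widehat y_{\theta,r})^2,\qquad
\widehat y_{\theta,r}=(K_\theta)_{r,-r}\big[(K_\theta)_{-r,-r}\big]^{-1}y_{-r}.$$

### 2.2. Derivative-based sensitivity measures.

For $k$ of class $C^1$, the derivative-based global sensitivity measure [9] of the input $x_i$ for the predictor, and its normalized version, are
$$\vartheta_i(\theta)=\int_\Omega\Big(\frac{\partial m_\theta}{\partial x_i}\Big)^2dx,\qquad
\widetilde\vartheta_i(\theta)=\frac{\vartheta_i(\theta)}{\sum_{p=1}^D\vartheta_p(\theta)}.$$
We call $\Omega$ a *domain* if it lies between a connected open set and its closure. This includes the cube $[0,1]^D$.

### 2.3. Two classical theorems.

Besides elementary analysis and linear algebra, we use the following facts.

*Bochner's theorem* [10, Chapter 6]. If $k$ is continuous, then $k(h)=\int e^{\mathrm ihw}\mu(dw)$ for a probability measure $\mu$ on $\mathbb R$.

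*Schur's product theorem* [6, Section 7.5]. The entrywise product $A\circ B$ of two positive semidefinite matrices is positive semidefinite.

## 3. Correlation lengths and the importance of a variable.

In this section, the data, the index $i$ and the lengths $\theta_{-i}\in(0,\infty)^{D-1}$ are fixed. We write $v^{(j)}=x^{(j)}_{-i}$. Propositions 3.1–3.4 contain Propositions 4.1–4.4 of [2], in the same order.

### 3.1. Limits of the sensitivity measures.

**Proposition 3.1.** *Let $k$ be of class $C^1$ and let $\Omega$ be a domain. If $v^{(1)},\dots,v^{(n)}$ are distinct and $y$ is not a constant vector, then $\widetilde\vartheta_i(\theta)\to0$ as $\theta_i\to\infty$.*

**Proposition 3.2.** *Let $k$ be of class $C^1$ with $k(h)\to0$ as $|h|\to\infty$, and let $\Omega$ be open. If $y\neq0$, then $\widetilde\vartheta_i(\theta)\to1$ as $\theta_i\to0$.*

The domain hypothesis serves only to ensure that a nonconstant $C^1$ function has positive gradient energy, exactly as in [2]. In Proposition 3.2, the condition $y\ne0$ is slightly weaker than the original requirement that $y$ be nonconstant.

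### 3.2. Limits of the estimation criteria.

If the observed function does not depend on $x_i$, the data satisfy
$$v^{(r)}=v^{(s)}\ \Longrightarrow\ y_r=y_s.\tag{3.1}$$
We call two indices $r\neq s$ *twins* if $v^{(r)}=v^{(s)}$.

**Proposition 3.3.** *Let $k$ be continuous and let (3.1) hold. If some index has a twin, then $l(\theta)\to\infty$ as $\theta_i\to\infty$.*

**Proposition 3.4.** *Let $k$ be continuous and let (3.1) hold. If every index has a twin, then $CV(\theta)\to0$ as $\theta_i\to\infty$.*

In [2], both statements carry the additional RKHS hypothesis recalled in Section 1. As noted there, it excludes the squared exponential covariance $k(h)=e^{-h^2}$. This covariance satisfies Assumption 1 [10, Chapter 6], so it is covered here.

## 4. Proofs.

We reorder the inputs so that $i=1$, and write $t=\theta_1$, $x=(u,v)$ and $x^{(j)}=(u_j,v^{(j)})$. The covariance factors as
$$k_\theta(u,v)=\rho_t(u)\,g(v),\qquad \rho_t(u)=k(u/t),$$
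where $g$ does not depend on $t$. If $D=1$, then $v$ ranges over a single point of mass one and $g=1$. We add the endpoints $\rho_\infty(u)=1$ and $\rho_0(u)=\mathbf 1_{\{u=0\}}$. For $t\in[0,\infty]$, put
$$A_t=\big(\rho_t(u_r-u_s)\big)_{r,s},\qquad G=\big(g(v^{(r)}-v^{(s)})\big)_{r,s},\qquad K_t=A_t\circ G.$$
Freezing coordinates in Assumption 1 shows that $k$ and $g$ each have invertible covariance matrices at distinct points.

### 4.1. Sensitivity measures.

Whenever $K_t$ is invertible, define
$$m_t(u,v)=\sum_{j=1}^n(K_t^{-1}y)_j\,\rho_t(u-u_j)\,g(v-v^{(j)}),\qquad V(t)=\int_\Omega\|\nabla_v m_t\|^2dx.\tag{4.1}$$
Then $m_t(x^{(j)})=y_j$ for all $j$. For $0<t<\infty$, the function $m_t$ is the predictor, and
$$\widetilde\vartheta_1(\theta)=\frac{U(t)}{U(t)+V(t)},\qquad\text{where } U(t)=\int_\Omega(\partial_um_t)^2dx.$$

Let $\tau=\infty$ for Proposition 3.1 and $\tau=0$ for Proposition 3.2. In both cases, $\rho_t\to\rho_\tau$ pointwise as $t\to\tau$, and $|\rho_t|\le1$. Also, $K_\tau$ is invertible. In the first case, $K_\infty=G$ and the $v^{(j)}$ are distinct. In the second, grouping the indices by the value of $u_j$ makes $K_0$ block diagonal, and each block is a covariance matrix of $g$ at distinct points.

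Hence $K_t^{-1}y\to K_\tau^{-1}y$. Since $g$ and $\nabla g$ are bounded on bounded sets, (4.1) shows that, as $t\to\tau$,
$$m_t\to m_\tau\quad\text{and}\quad\nabla_vm_t\to\nabla_vm_\tau\qquad\text{pointwise and boundedly on }\Omega.\tag{4.2}$$
By dominated convergence, $V(t)\to V(\tau)$.

**Proof of Proposition 3.1.** We have $\rho_t'(u)=k'(u/t)/t$, and $k'$ is bounded on bounded sets. So (4.1) gives $U(t)=O(t^{-2})$. The function $m_\infty$ is $C^1$ and independent of $u$. It is nonconstant on the domain $\Omega$, because it interpolates $y$. Thus $V(\infty)>0$, and $U/(U+V)\to0$. ∎

**Proof of Proposition 3.2.** The function $m_0$ vanishes outside the hyperplanes $\{u=u_j\}$, so $V(0)=0$. It remains to show that $\liminf_{t\to0}U(t)>0$.

Fix $j$ with $y_j\neq0$. Since $\Omega$ is open, we can choose $h>0$ and a ball $B$ centered at $v^{(j)}$ such that $[u_j,u_j+h]\times B\subset\Omega$ and $u_j+h\notin\{u_1,\dots,u_n\}$. The Cauchy–Schwarz inequality on $[u_j,u_j+h]$, followed by (4.2), gives
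$$h\,U(t)\ \ge\ \int_B\big(m_t(u_j+h,v)-m_t(u_j,v)\big)^2dv\ \underset{t\to0}{\longrightarrow}\ \int_B m_0(u_j,v)^2dv.$$
The limit is positive, because $m_0(u_j,\cdot)$ is continuous and equals $y_j$ at $v^{(j)}$. ∎

### 4.2. Estimation criteria.

Let $k$ be continuous and let (3.1) hold. Lemma 4.2 below gives (1.1) for all large $t$. We first deduce the two propositions from it.

**Proof of Proposition 3.3.** Let $Q=y^\top K_t^{-1}y$. Taking $a=K_t^{-1}y$ in (1.1) gives $Q^2\le CQ$, so $Q\le C$. Moreover $\det K_t\to\det G=0$, because twins give equal rows of $G$. Hence $l(\theta)\to\infty$. ∎

**Proof of Proposition 3.4.** Fix $r$ and a twin $s$ of $r$. Among vectors with $a_r=1$, the form $a^\top K_ta$ is minimized by $a_{-r}=-[(K_t)_{-r,-r}]^{-1}(K_t)_{-r,r}$. For this minimizer, $a^\top y=y_r-\widehat y_{\theta,r}$. Comparing it with the difference $e_r-e_s$ of two standard basis vectors, we obtain
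$$(y_r-\widehat y_{\theta,r})^2\le C\,a^\top K_ta\le C\,(e_r-e_s)^\top K_t(e_r-e_s)=2C\Big(1-k\Big(\frac{u_r-u_s}{t}\Big)\Big).$$
The right side tends to $0$ as $t\to\infty$. It remains to sum over $r$. ∎

We now prove (1.1), starting with constant data in dimension one. The numbers $u_j$ need not be distinct.

**Lemma 4.1.** *If $k$ is continuous, there is $c>0$ such that, for all large $t$,*
$$a^\top A_t\,a\ge c\,(a_1+\dots+a_n)^2\qquad\text{for all }a\in\mathbb R^n.$$

*Proof.* Let $\mu$ be the measure in Bochner's theorem. It is not carried by a finite set. Indeed, if it were carried by $N$ points, every covariance matrix of $k$ would have rank at most $N$, contrary to Assumption 1.

The function $P(w)=\sum_ja_je^{\mathrm iu_jw/t}$ satisfies
$$\int|P|^2d\mu=a^\top A_ta,\qquad P(0)=\sum_ja_j,\qquad\prod_{j=1}^n\Big(\frac d{dw}-\frac{\mathrm iu_j}{t}\Big)P=0.\tag{4.3}$$
Suppose the lemma fails. Then there are lengths $t_q\to\infty$ and corresponding functions $P_q$ with $\int|P_q|^2d\mu<|P_q(0)|^2/q$. Rescale $P_q$ so that
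$$z_q=\big(P_q(0),P_q'(0),\dots,P_q^{(n-1)}(0)\big)^\top$$
is a unit vector of $\mathbb C^n$. Then $\int|P_q|^2d\mu\to0$, and along a subsequence $z_q\to z\neq0$.

The value $P_q(w)$ is the first entry of $e^{wM_q}z_q$, where $M_q$ is the companion matrix of the differential equation in (4.3). Since $t_q\to\infty$, the matrix $M_q$ tends to the companion matrix of the equation $P^{(n)}=0$. So $P_q$ converges pointwise to the solution $P_\infty$ of this equation with initial data $z$, which is a nonzero polynomial. Fatou's lemma gives $\int|P_\infty|^2d\mu=0$. Thus $\mu$ is carried by the finitely many roots of $P_\infty$, a contradiction. ∎

**Lemma 4.2.** *If $k$ is continuous and (3.1) holds, there is $C<\infty$ such that, for all large $t$,*
$$(a^\top y)^2\le C\,a^\top K_t\,a\qquad\text{for all }a\in\mathbb R^n.$$

*Proof.* The system $G\beta=y$ has a solution. Indeed, twins give identical equations by (3.1), and keeping one index for each value of $v^{(j)}$ leaves an invertible submatrix of $G$.

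Let $J$ be the $n\times n$ matrix of ones. By Lemma 4.1, the matrix $A_t-cJ$ is positive semidefinite for large $t$. By Schur's theorem, so is $(A_t-cJ)\circ G=K_t-cG$. The Cauchy–Schwarz inequality for $G$ now gives
$$(a^\top y)^2=(a^\top G\beta)^2\le(\beta^\top G\beta)\,(a^\top Ga)\le\frac{\beta^\top G\beta}{c}\;a^\top K_ta.\qquad∎$$

**Remark 4.3.** Under the RKHS hypothesis of [2], the comparison function idea of that paper also gives (1.1), in place of the two lemmas and without a covering by balls. Take a polynomial $p(v)$ with $p(v^{(j)})=y_j$. Let $\varphi$ be its product with a smooth compactly supported function equal to 1 at all points $(u_j/t,v^{(j)})$ with $t\ge1$. Then $a^\top y=\sum_ja_j\varphi(u_j/t,v^{(j)})$. The reproducing property and the Cauchy–Schwarz inequality in the RKHS of $k_{(1,\theta_{-1})}$ give (1.1) with $C=\|\varphi\|^2$. This remark is not used above.

## 5. Conclusion.

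The four limits of [2] all come from the factorization $K_t=A_t\circ G$. When the limiting matrix is invertible, the predictor converges pointwise, and this settles the sensitivity indices. When twins make it singular, $K_t$ still dominates a fixed multiple of $G$. This settles both estimation criteria, for every continuous covariance satisfying Assumption 1.

As in [2], the design is fixed and a single length varies. The behavior of the estimators when all lengths are optimized together is a separate question, which these results do not address.
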